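# Uniform asymptotics for adaptive high-breakdown regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an equivariant regression estimator with asymptotic breakdown point 1/2 that is both adaptive and uniformly asymptotically normal, for a fixed number of covariates. It attains the Cramér–Rao bound whenever the errors are conditionally symmetric, the Fisher information is finite, and no hyperplane through the origin carries half of the design. Centred at its limiting value and studentized, it is normal up to an error $o(1/\log n)$, uniformly over every contamination neighbourhood of size less than 1/2. The outliers may be asymmetric and of unrestricted leverage. The central model needs only a design that gives no mass to such hyperplanes and an error density that is locally bounded below. We also show that the logarithmic rate is optimal up to a factor $(\log\log n)^3$, among equivariant estimators standardized by bounded nonrandom matrices. A faster rate forces arbitrarily low efficiency at some uncontaminated models.

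## 1 Introduction

A confidence region built from a robust estimator relies on a normal approximation at an unknown distribution. The approximation should therefore hold uniformly over the distributions that the robustness model allows. The region should also be small when the data are clean. This paper asks whether both requirements can be met in full, and at what cost.

Davies (1998) obtained locally uniform expansions for high-breakdown estimators of location and scale. Salibian-Barrera and Zamar (2004) proved uniform asymptotic normality of location estimators over contamination neighbourhoods of computable size. Omelka and Salibián-Barrera (2006) extended this to S- and MM-regression estimators. Their neighbourhoods shrink as the breakdown point or the leverage of the outliers grows. With breakdown point 50% and one covariate, the guaranteed size is 0.05 when the outlying covariates have mean 1, and 0.01 when they have mean 3. Related differentiability results cover regression M-functionals with a unique minimizer (Fasano *et al.*, 2012) and the $t$-functionals of location and scatter, whose breakdown point decreases with the dimension (Dudley *et al.*, 2009).

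Efficiency has been studied separately. Adaptive estimators attain the Cramér–Rao bound without knowledge of the symmetric error distribution (Stone, 1975; Beran, 1978; Bickel, 1982; Newey, 1988). Gervini and Yohai (2002) combined a high breakdown point with full efficiency at normal errors, and Miao *et al.* (2026) choose a robust loss function from the data. To our knowledge, no adaptive estimator has been shown to be uniformly asymptotically normal over a full contamination neighbourhood.

There is reason to doubt that one exists. Klaassen (1979) showed that convergence to the efficient normal limit cannot be uniform, and Rieder (2013) proved this over symmetric contamination neighbourhoods in regression and other models. Such results have supported the view that adaptivity conflicts with robustness (see Huber and Ronchetti, 2009, Chapter 1). They leave open whether an adaptive estimator can be uniformly normal with a covariance matrix that changes with the sample size.

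We show that it can. Theorem 1 gives a single equivariant estimator that is adaptive at all the conditionally symmetric models of Definition 1, heteroscedastic ones included. Under mild conditions on the central model, its studentized version is normal up to $o(1/\log n)$ over every neighbourhood of size $\varepsilon<1/2$, with no restriction on the outliers. As in the work above, the centre of the approximation is the limiting value of the estimator. Theorem 2 shows that, on a given neighbourhood, the maximum bias can be brought arbitrarily close to any uniform error bound achieved by another equivariant estimator.

Theorem 3 identifies the cost. Consider an equivariant estimator that, standardized by bounded nonrandom matrices, is normal up to $O(1/\{\log n\,(\log\log n)^3\})$ over some neighbourhood of a symmetric model with finite information. Its efficiency is then arbitrarily close to zero at some uncontaminated models. Thus adaptivity slows the best uniform rate from essentially $n^{-1/2}$ to essentially $1/\log n$.

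Several ingredients are classical. Our initial estimator averages a criterion like that of multivariate S-estimators (Davies, 1987) over a group, in the manner of Pitman (1939). Our one-step estimators use the odd moment conditions of Newey (1988). The main step is a way of switching between infinitely many such estimators, using a very slow cut-off and changing the limiting functional along with the estimator. The lower bound adapts Bernstein's proof of the inverse theorems of approximation theory (DeVore and Lorentz, 1993). A qualitative link between unbiasedness and differentiability appears in Hirano and Porter (2012).

Section 2 gives the definitions and Section 3 the auxiliary estimators. Section 4 contains the main theorem and its construction. Sections 5 and 6 treat the bias and the lower bound, and Section 7 concludes. Proofs are collected in Section 8.

## 2 Definitions

We observe i.i.d. vectors $Z_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ with distribution $H$ and empirical distribution $H_n$. The dimension $p$ is fixed, and one coordinate of $X_i$ may be constant. Under the central model $H_0$,
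$$Y_i=\theta_0^\top X_i+u_i, \tag{2.1}$$
where $X_i\sim G_0$ and $u_i\sim F_0$ are independent. The contamination neighbourhood is
$$\mathcal H_\varepsilon=\{(1-\varepsilon)H_0+\varepsilon H^*: H^*\text{ arbitrary}\}.$$
We use two conditions on the central model.

**X.1** $G_0\{a^\top x=0\}=0$ for all $a\ne0$.

**F.1** $F_0$ has a density that is bounded away from zero on bounded sets.

Let $\mathcal D$ be the set of distributions that give mass less than $1/2$ to each hyperplane through the origin of $\mathbb R^{p+1}$. For $l\in\mathbb N$, let $\mathcal D_l$ consist of those $H$ for which
$$H\{|z|\le l\}\ge\tfrac12+\tfrac1l,\qquad \sup_{|a|=1}H\{|a^\top z|\le 1/l\}\le\tfrac12-\tfrac1l .$$
Compactness of the sphere and Fatou's lemma give
$$\lim_{\delta\downarrow0}\sup_{|a|=1}H\{|a^\top z|\le\delta\}=\max_{|a|=1}H\{a^\top z=0\}. \tag{2.2}$$
Hence $\mathcal D_l\uparrow\mathcal D$. Under **X.1** and **F.1**, each $\mathcal H_\varepsilon$ with $\varepsilon<1/2$ lies in some $\mathcal D_l$.

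Let $\mathbb G$ be the group of maps $(x,y)\mapsto(Lx,cy+\gamma^\top x)$, with $L$ invertible and $c\ne0$. An estimator is *equivariant* if it transforms as $\theta\mapsto L^{-\top}(c\theta+\gamma)$ on samples with $H_n\in\mathcal D$. Its values on other samples are immaterial.

**Definition 1 – Symmetric models.** *A distribution is symmetric about $\theta$ if it is invariant under $(x,y)\mapsto(x,2\theta^\top x-y)$. The class $\mathcal S$ consists of the $P\in\mathcal D$ that are symmetric about some $\theta_P$, for which $u=Y-\theta_P^\top X$ has a conditional density $f(u\mid x)$ that is absolutely continuous in $u$, and whose score*
$$\ell_P=-x\,\partial_uf(u\mid x)/f(u\mid x)$$
*is square integrable.*

For $P\in\mathcal S$, the information matrix $\mathcal I(P)=E_P\ell_P\ell_P^\top$ is positive definite. We put $\psi_P^*=\mathcal I(P)^{-1}\ell_P$.

**Definition 2 – Adaptivity.** *An estimator $\hat\theta_n$ is adaptive if, for every $P\in\mathcal S$,*
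$$\sqrt n(\hat\theta_n-\theta_P)=n^{-1/2}\sum_{i=1}^n\psi_P^*(Z_i)+o_P(1).$$

We measure the distance of a random vector $W$ from the standard normal law $\Phi$ on $\mathbb R^p$ by
$$\Delta_H(W)=\sup_{\mathcal C}|P_H(W\in\mathcal C)-\Phi(\mathcal C)|,$$
where $\mathcal C$ ranges over the convex Borel sets.

## 3 Uniform linearization of the auxiliary estimators

Write $W_n\prec a_n$ if $\sup_{H\in\mathcal D_l}P_H(|W_n|>n^\delta a_n)=O(n^{-K})$ for all $l$ and all $\delta,K>0$.

**Definition 3 – Smooth statistics.** *A statistic $\hat\xi_n$ is smooth, with functional $\xi(H)$ and influence function $\dot\xi_H$, if $E_H\dot\xi_H=0$, both $\xi(H)$ and $\sup_z|\dot\xi_H(z)|$ are bounded on each $\mathcal D_l$, and*
$$\hat\xi_n-\xi(H)-\frac1n\sum_{i=1}^n\dot\xi_H(Z_i)\prec\frac1n .$$

Fix a nondecreasing $C^\infty$ function $\varphi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$, and let $\kappa=1-\varphi$. Integrating over the positive definite matrices of order $d=p+1$, define
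$$V(H)=\frac{\int V\,w_H(V)\,dV}{\int w_H(V)\,dV},\qquad
w_H(V)=\frac{\big(E_H\,\kappa(Z^\top V^{-1}Z)-\frac12\big)_+^2}{(\det V)^{d^2+2}} . \tag{3.1}$$

**Proposition 1** *The statistic $V(H_n)$ is smooth and transforms as a scatter matrix under invertible linear maps. On each $\mathcal D_l$, the matrices $V(H)$ and $V(H)^{-1}$ and the third derivatives of $\dot V_H(z)$ in $z$ are uniformly bounded.*

Partition $V$ according to $(x,y)$ and put
$$\theta_V=V_{xx}^{-1}V_{xy},\qquad \sigma^2=V_{yy}-V_{yx}\theta_V,\qquad A=V_{xx}/\sigma^2,$$
$$\tilde x=V_{xx}^{-1/2}x,\qquad r=(y-\theta_V^\top x)/\sigma .$$
In a functional, these quantities are evaluated at $V(H)$. The corresponding estimator uses $V(H_n)$ and replaces expectations by sample means or U-statistics. We use the invariant norms
$$|v|_A^2=v^\top Av,\qquad \|f\|_H^2=E_H|f(Z)|_{A(H)}^2 .$$

The initial estimator starts from any smooth equivariant $\hat Q_n$ that satisfies the following condition.

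**Q.1** $|\hat Q_n-\theta_{V(H_n)}|_{A(H_n)}$ is bounded by a constant, and $\partial_y^3\dot Q_H$ is uniformly bounded on each $\mathcal D_l$.

By Proposition 1 we may take $Q=\theta_V$. For $\nu>0$ let
$$R_0(H)=Q(H)+\nu A^{-1/2}E_H\big[\tilde x\,e^{-|\tilde x|^2}\,r|r|\,\kappa(r^2)\big]. \tag{3.2}$$
The second derivative of $r|r|$ has a jump, which the other terms of the influence function cannot cancel. This keeps the variance away from zero.

**Proposition 2** *The estimator of $R_0$ is smooth and equivariant. If **X.1** and **F.1** hold and $\varepsilon<1/2$, then $\inf_{H\in\mathcal H_\varepsilon}\lambda_{\min}(\operatorname{Cov}_H\dot R_{0,H})>0$.*

Next, let the vector $q_j$ list the entries of the tensors $\tilde x^{\otimes i}r^{2i'+1}e^{-|\tilde x|^2-r^2}$, for $0\le i,i'\le j$. For $\alpha\in\{1,\frac12,\frac13,\dots\}$ put
$$\Gamma=E_H[\partial_rq_j\,\tilde x^\top],\qquad \Xi=E_H[q_jq_j^\top]+\alpha I,\qquad K=(\Gamma^\top\Xi^{-1}\Gamma+\alpha I)^{-1}\Gamma^\top\Xi^{-1},$$
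and define the one-step functionals
$$R_{j,\alpha}(H)=\theta_V+A^{-1/2}K\,E_Hq_j . \tag{3.3}$$

**Proposition 3** *The estimators of $R_{j,\alpha}$ are smooth and equivariant. For each $P\in\mathcal S$, $\inf_{j,\alpha}\|\dot R_{j,\alpha,P}-\psi^*_P\|_P=0$.*

## 4 Uniform asymptotic normality of an adaptive estimator

**Theorem 1** *For each $p$ there exist an equivariant estimator $\hat\theta_n$, a covariance estimator $\hat\Sigma_n$, a functional $T$ on $\mathcal D$, and nonrandom matrices $\Sigma_n(H)$ with the following properties.*

*(a) Let $H_0$ satisfy **X.1** and **F.1**, and let $\varepsilon<1/2$. Then $T(H)$ and $\Sigma_n(H)$ are bounded uniformly in $n$ and $H\in\mathcal H_\varepsilon$. For large $n$, $\Sigma_n(H)$ is nonsingular throughout $\mathcal H_\varepsilon$, and*
$$\sup_{H\in\mathcal H_\varepsilon}\Delta_H\Big(\hat\Sigma_n^{-1/2}\sqrt n\,(\hat\theta_n-T(H))\Big)=o\Big(\frac1{\log n}\Big). \tag{4.1}$$
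*The same bound holds with $\Sigma_n(H)$ in place of $\hat\Sigma_n$.*

*(b) If $H\in\mathcal D$ is symmetric about $\theta$, then $T(H)=\theta$. The estimator $\hat\theta_n$ is adaptive, and $\hat\Sigma_n\to\mathcal I(P)^{-1}$ in probability at every $P\in\mathcal S$.*

*(c) At any sample with at most $p$ points in each hyperplane through the origin of $\mathbb R^{p+1}$, the replacement breakdown point of $\hat\theta_n$ is at least $1/2-p/n$.*

Taking a ball for the convex set in (4.1) gives the following.

**Corollary 1** *Under the conditions of (a), the Wald region*
$$\{t: n(\hat\theta_n-t)^\top\hat\Sigma_n^{-1}(\hat\theta_n-t)\le\chi^2_{p,1-\alpha}\}$$
*covers $T(H)$ with probability $1-\alpha+o(1/\log n)$, uniformly over $\mathcal H_\varepsilon$.*

**Remark 1** The estimator does not depend on $H_0$ or $\varepsilon$. Part (a) requires no symmetry and no moments, of either $H_0$ or $H^*$. The efficiency in (b) is pointwise in $P$, as Klaassen's result requires.

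### 4.1 Construction of the estimator

List the functionals (3.3) as $R_1,R_2,\dots$, so that each occurs infinitely often. Fix $\eta\in(0,1]$ and put $T_0=R_0$. Step $k$ starts from a smooth equivariant $S=T_{k-1}$ and moves it towards $R_k$. Write $D=R_k-S$.

**The test.** Let $M_t(H)=\operatorname{Cov}_H(\dot S_H+t\dot D_H)$ and
$$J(H)=\min\Big\{\operatorname{tr}(AM_0)-\operatorname{tr}(AM_1),\ \min_{0\le t\le1}\lambda_{\min}(AM_t)\Big\}.$$
This invariant quantity is positive when moving to $R_k$ lowers the variance without passing through a singular covariance matrix. Call $H$ *active* if $H\in\mathbb G\mathcal D_{k+2}$ and $J(H)>1/k$. Lemma 2 provides a smooth invariant statistic with values in $[0,1]$ whose functional satisfies
$$\begin{aligned}&\chi(H)=1&&\text{if }H\in\mathcal D_k\text{ and }J(H)\ge3/k,\\ &\chi(H)=0\ \text{ and }\ \dot\chi_H=0&&\text{if $H$ is not active.}\end{aligned} \tag{4.2}$$

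**The switch.** For $0<s\le1$ let $w_s=1/\exp\exp\exp(1/s)$. Define
$$\Lambda(w)=\varphi\big(s\log\log\log(1/w)\big),\qquad 0<w<w_s,$$
with $\Lambda(0)=1$ and $\Lambda(w)=0$ for $w\ge w_s$. This function is $C^\infty$ and equals 1 near zero. For $\xi=(S,D,\chi,A)$ and $b\ge0$ put
$$F_b(\xi)=S+\chi\,\Lambda(D^\top AD+b)\,D,\qquad \psi^b_H=\partial F_b(\xi(H))\,\dot\xi_H . \tag{4.3}$$
We write $F$ for $F_b$ at $b=0$. Then $T_k=F(\xi)$, estimated by $F(\hat\xi_n)$, is smooth and equivariant.

**The constants.** Lemma 3 provides constants $C_k$ and $N_k$ that do not depend on $s$. First choose $n_k>n_{k-1}$, where $n_0=0$, and then choose $s=s_k$, so that
$$n_k\ge N_k,\qquad \frac{C_k}{\log n_k}\le2^{-k},\qquad C_ks_k\le2^{-k-1},\qquad \sqrt{w_{s_k}}\le\frac{\eta\,2^{-k}}{n_k}. \tag{4.4}$$

**The estimator.** For $n_k\le n<n_{k+1}$, use the objects of step $k$ and set
$$\hat\theta_n=F_{1/n}(\hat\xi_n),\qquad \Sigma_n(H)=\operatorname{Cov}_H\psi_H^{1/n},\qquad \hat\Sigma_n=\partial F_{1/n}(\hat\xi_n)\,\hat\Omega_n\,\partial F_{1/n}(\hat\xi_n)^\top . \tag{4.5}$$
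Here $\hat\Omega_n$ is the covariance estimator of Lemma 1(c) for $\hat\xi_n$. A singular $\hat\Sigma_n$ is replaced by $I$. For $n<n_1$ take $\hat\theta_n=\theta_{V(H_n)}$ and $\hat\Sigma_n=\Sigma_n=I$.

Since $|T_k-T_{k-1}|_A\le\sqrt{w_{s_k}}$, the limit $T=\lim T_k$ exists on $\mathcal D$, and
$$|T(H)-T_k(H)|_{A(H)}\le\eta/n_{k+1},\qquad k\ge0. \tag{4.6}$$

## 5 Maximum bias

Under asymmetric contamination, $T(H)$ may differ from $\theta_0$. This bias can be controlled through the choice of $Q$.

**Theorem 2** *Let $H_0$ satisfy **X.1** and **F.1**, and let $\varepsilon<1/2$. Suppose that an equivariant estimator $\tilde\theta_n$ and a constant $B$ satisfy*
$$\lim_{n\to\infty}\sup_{H\in\mathcal H_\varepsilon}P_H(|\tilde\theta_n-\theta_0|>B)=0 .$$
*For every $\delta>0$ there is an estimator with all the properties in Theorem 1 for which*
$$\sup_{H\in\mathcal H_\varepsilon}|T(H)-\theta_0|\le B+\delta .$$

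**Remark 2** This estimator depends on $\tilde\theta_n$, $H_0$, $\varepsilon$, $B$ and $\delta$. The estimator $\tilde\theta_n$ need not converge under contamination. Enlarging the region of Corollary 1 by $B+\delta$ gives a region for $\theta_0$ with uniform asymptotic coverage at least $1-\alpha$.

## 6 A lower bound for the error of the normal approximation

Now let $H_0\in\mathcal S$, and let $\hat\theta_n$ be any equivariant estimator. Consider the following conditions, for some $\varepsilon\in(0,1/2)$, some functional $T$ and some nonrandom matrices $\Sigma_n(H)$.

**N.1** For large $n$, the matrices $\Sigma_n(H)$ are positive definite and bounded uniformly in $n$ and $H\in\mathcal H_\varepsilon$.

**N.2** $\displaystyle\sup_{H\in\mathcal H_\varepsilon}\Delta_H\big(\Sigma_n(H)^{-1/2}\sqrt n(\hat\theta_n-T(H))\big)=O\Big(\frac1{\log n\,(\log\log n)^3}\Big)$.

**Theorem 3** *Suppose that $H_0\in\mathcal S$ and that an equivariant estimator satisfies **N.1** and **N.2**. Then for every $a\ne0$,*
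$$\lim_{\varepsilon'\downarrow0}\ \inf_{H\in\mathcal H_{\varepsilon'}}\ \limsup_{n\to\infty}\ a^\top\Sigma_n(H)\,a\ \ge\ a^\top\mathcal I(H_0)^{-1}a .$$

Such an estimator cannot benefit from a small fraction of observations, however informative they are.

**Corollary 2** *Assume in addition that $\sqrt n(\hat\theta_n-\theta_P)\to N(0,\Sigma(P))$ in distribution at every $P\in\mathcal S$ with independent errors. Then the efficiency*
$$a^\top\mathcal I(P)^{-1}a\,/\,a^\top\Sigma(P)a$$
*has infimum zero over those $P$ with error law $F_0$. It also has infimum zero over those $P$ with design $G_0$. In particular, no adaptive equivariant estimator satisfies **N.1** and **N.2**.*

**Remark 3** Under **X.1** and **F.1**, the estimator of Theorem 1 satisfies **N.1** and has error $o(1/\log n)$. Its rate is therefore optimal up to a factor $(\log\log n)^3$. By Proposition 2 and the Berry–Esseen theorem, the initial estimator (3.2) has error $O(n^{-1/2+\delta})$ for every $\delta>0$.

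**Remark 4** If $\Sigma_n(H)$ does not depend on $n$, uniform normality at any rate already forces the efficiency to have infimum zero. This is the argument of Klaassen and Rieder. For fixed $n$, the laws of the sample under $H_0$ and under $H\in\mathcal H_{\varepsilon'}$ differ by at most $n\varepsilon'$ in total variation, so the approximating normal laws have nearly equal variances. The proof of Corollary 2 then applies. Since the efficiency of MM-estimators does not depend on the design (Yohai, 1987), some restriction on the contamination is needed in Corollary 1 of Omelka and Salibián-Barrera (2006).

## 7 Conclusion

Uniform asymptotic normality does not force a trade-off between breakdown point, leverage and the size of the neighbourhood. Under **X.1** and **F.1**, all three can be maximal, for an estimator that is also efficient throughout $\mathcal S$. The cost of this efficiency is a normal approximation whose uniform error is essentially $1/\log n$.

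Theorem 1 is an existence result. The sample sizes $n_k$ grow extremely fast, and we do not propose the estimator for routine use. We have not closed the gap of $(\log\log n)^3$, and the lower bound is proved only for nonrandom standardization. Efficiency for the slopes under asymmetric errors is not addressed.

## 8 Proofs

Constants $c$ and $C$ may change from line to line. We use four standard facts.

**(P1)** The sets defined by one quadratic inequality form a $\mathbb G$-invariant VC class. The probability that $|H_n-H|$ exceeds a fixed positive number on one of them decays exponentially, uniformly in $H$ (van der Vaart and Wellner, 1996, Theorem 2.14.9). Outside such an event, $H\in\mathcal D_l$ implies $H_n\in\mathcal D_{l+1}$, and $H_n\in\mathbb G\mathcal D_l$ implies $H\in\mathbb G\mathcal D_{l+1}$.

**(P2)** A U-statistic with a bounded kernel differs from its Hájek projection by at most $C/n$ in $L^q$. The constant depends only on $q<\infty$, the order and the bound (Serfling, 1980, Sections 5.2–5.3).

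**(P3)** A normalized sum of $n$ i.i.d. centred vectors with covariance $I$ and third absolute moment $m_3$ has $\Delta_H\le Cm_3/\sqrt n$. The $\delta$-neighbourhood of the boundary of a convex set has $\Phi$-measure at most $C\delta$. Both constants depend only on $p$ (see Bentkus, 2003).

**(P4)** For $P\in\mathcal S$, the family obtained by shifting $\theta_P$ by $h$ is differentiable in quadratic mean with score $\ell_P$. Indeed, this holds conditionally on $x$, and the squared remainder divided by $|h|^2$ is dominated by $E_P(|\ell_P|^2\mid x)$. Local asymptotic normality and Le Cam's third lemma therefore apply (van der Vaart, 1998, Theorems 7.2 and 6.6).

**Lemma 1** *(a) A vector of smooth statistics is smooth. So is a function of it that is $C^2$ near the closure of each $\xi(\mathcal D_l)$, and the chain rule gives the influence function.*

*(b) Let $\hat V_n$ be smooth, with each $V(\mathcal D_l)$ relatively compact in the positive definite cone. Suppose that $h(z_1,\dots,z_m;V)$ and $\partial_Vh$ are bounded and that $\partial_Vh$ is Lipschitz in $V$, uniformly in the $z_i$ and for $V$ in compact sets. Then the U-statistic $U_nh(\cdot\,;\hat V_n)$ is smooth, with influence function*
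$$\sum_{i=1}^m\big(E_H[h\mid Z_i=z]-E_Hh\big)+E_H[\partial_Vh]\,\dot V_H(z).$$

*(c) Let $\hat\xi_n$ be smooth and let $m=\lfloor\sqrt n\rfloor$. Compute $\hat\xi_m$ on $m$ disjoint batches, and let $\hat\Omega_n$ be $m$ times the sample covariance matrix of the results. Put $\hat\Omega_n=0$ if the empirical distribution of some batch is outside $\mathcal D$. Then $\hat\Omega_n-\operatorname{Cov}_H\dot\xi_H\prec n^{-1/4}$.*

**Proof** Hoeffding's inequality gives $\hat\xi_n-\xi(H)\prec n^{-1/2}$, so (a) follows from Taylor's formula.

For (b), write $V=V(H)$ and expand:
$$U_nh(\cdot\,;\hat V_n)=U_nh(\cdot\,;V)+U_n\partial_Vh(\cdot\,;V)(\hat V_n-V)+O(|\hat V_n-V|^2).$$
Then apply (P2) to both U-statistics.

For (c), the batch values of $\sqrt m(\hat\xi_m-\xi(H))$ differ by $\prec m^{-1/2}$, simultaneously, from i.i.d. centred vectors. These vectors have covariance $\operatorname{Cov}_H\dot\xi_H$ and bounded moments of every order. Their sample covariance matrix therefore has error $\prec m^{-1/2}$. ■

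The functional and the influence function of a smooth statistic are unique, the latter $H$-almost surely. They therefore inherit any equivariance of the statistic.

**Proof of Proposition 1** Let $H\in\mathcal D_l$. If $w_H(V)>0$, the ellipsoid $\{z^\top V^{-1}z\le2\}$ has mass above $1/2$. It lies in a slab of half-width $\sqrt{2\lambda_{\min}(V)}$, so $V$ belongs to
$$\mathcal V_l=\{V:\lambda_{\min}(V)\ge1/(2l^2)\}.$$
On this set $\det V\ge c|V|$, and hence $(1+|V|)(\det V)^{-d^2-2}$ is integrable.

If $V\ge l^2I$, the numerator of $w_H(V)$ is at least $l^{-2}$. The denominator in (3.1) is therefore bounded below. It follows that $V(H)$ is bounded, and it lies in the convex set $\mathcal V_l$.

The substitution $V\mapsto gVg^\top$ multiplies both $dV$ and $\det V$ by constants. This proves equivariance.

By (P1) we may assume that $H_n\in\mathcal D_{l+1}$. Write $\kappa_V(z)=\kappa(z^\top V^{-1}z)$. The function $(t-\frac12)_+^2$ has a Lipschitz derivative. Linearizing either integral in (3.1) thus leaves a remainder of at most
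$$C\int_{\mathcal V_{l+1}}(1+|V|)(\det V)^{-d^2-2}\,(E_{H_n}\kappa_V-E_H\kappa_V)^2\,dV .$$
By Minkowski's inequality this is $O(1/n)$ in every $L^q$. Lemma 1(a) shows that the ratio is smooth.

Finally, $\dot V_H$ is an integral of $\kappa_V-E_H\kappa_V$ against a matrix-valued measure on $\mathcal V_l$ of bounded total variation. The third derivatives of $\kappa_V$ are uniformly bounded on $\mathcal V_l$. ■

**Proof of Proposition 2** An element of $\mathbb G$ maps $\tilde x$ to $O\tilde x$, with $O$ orthogonal, and maps $r$ to $\operatorname{sign}(c)\,r$. The transformed matrix $A'$ satisfies
$$A'^{-1/2}O=|c|\,L^{-\top}A^{-1/2}. \tag{8.1}$$
Equivariance follows. The first two derivatives of $(\tilde x,r)$ in $V$ are $O(|\tilde x|+|r|)$. Also, $r|r|\kappa(r^2)$ has compact support and a Lipschitz derivative. Hence Lemma 1(b) applies and gives smoothness.

Let $H\in\mathcal H_\varepsilon$ and $|a|=1$. By Lemma 1(b), Proposition 1 and **Q.1**, for $|r|\le1$ we have
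$$a^\top\dot R_{0,H}=\beta(x)\,r|r|+f_1(x,r),\qquad \beta(x)=\nu\sigma\,a^\top V_{xx}^{-1}x\,e^{-|\tilde x|^2},\qquad |\partial_r^3f_1|\le C .$$
By **X.1** and (2.2) applied to $G_0$, there is a set of $G_0$-measure at least $1/2$ on which $|x|\le C$ and $|\beta(x)|\ge c$. The constants do not depend on $H$ or $a$.

Fix $x$ in this set, and let $t\le1/2$. For $r\in[-t,-t/2]$, the third forward difference of $r|r|$ with step $t$ equals $2r^2\ge t^2/2$. That of $f_1$ is at most $Ct^3$ in absolute value. For a small fixed $t$, the third difference of $a^\top\dot R_{0,H}$ is thus at least $ct^2/4$ in absolute value. The Cauchy–Schwarz inequality gives
$$\int_{-1}^1(a^\top\dot R_{0,H})^2\,dr\ge\frac t2\cdot\frac{(ct^2/4)^2}{20}.$$
By **F.1**, the conditional density of $r$ given this $x$ under $H_0$ is bounded below on $[-1,1]$. Since $\dot R_{0,H}$ has mean zero under $H$, and $H\ge H_0/2$, the variance is bounded below. ■

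**Proof of Proposition 3** Smoothness follows from Lemma 1. An element of $\mathbb G$ maps $q_j$ to $\operatorname{sign}(c)\,\tilde Oq_j$, where $\tilde O$ is an orthogonal matrix built from tensor powers of $O$. It maps $\Gamma$ to $\tilde O\Gamma O^\top$ and $\Xi$ to $\tilde O\Xi\tilde O^\top$. Together with (8.1), this gives equivariance.

If $H\in\mathcal D$ is symmetric about $\theta$, any equivariant functional satisfies $R(H)=2\theta-R(H)$. Hence
$$R(H)=\theta . \tag{8.2}$$
In particular $\theta_V=\theta_P$ at $P\in\mathcal S$. By oddness, $E_Pq_j=0$ at this value of $\theta_V$, whatever $\sigma$ and $V_{xx}$ are. The chain rule gives
$$A^{1/2}\dot R_{j,\alpha,P}=Kq_j+(I-K\Gamma)A^{1/2}\dot\theta_{V,P}. \tag{8.3}$$

Put $\tilde\ell=A^{-1/2}\ell_P$. Integration by parts in $u$ shows that $\Gamma=E_P[q_j\tilde\ell^\top]$. As $\alpha\to0$, $\Gamma^\top\Xi^{-1}q_j$ therefore converges in $L^2(P)$ to the coordinatewise projection $\Pi_j\tilde\ell$ of $\tilde\ell$ on the span of $q_j$. Consequently $\Gamma^\top\Xi^{-1}\Gamma\to E_P[(\Pi_j\tilde\ell)\tilde\ell^\top]$.

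These spans are dense among the functions in $L^2(P)$ that are odd in $r$. To see this, let an odd $f$ be orthogonal to all of them. By symmetry, the signed measure $fe^{-|\tilde x|^2-r^2}dP$ then has all moments zero. Its Fourier transform is entire, so the measure vanishes.

Since $\tilde\ell$ is odd, $\Pi_j\tilde\ell\to\tilde\ell$. Letting $\alpha\to0$ and then $j\to\infty$ gives $K\Gamma\to I$ and $Kq_j\to A^{1/2}\psi^*_P$. Now apply (8.3). ■

**Lemma 2** *At step $k$ there is a smooth invariant statistic with values in $[0,1]$ that satisfies (4.2).*

**Proof** Define $\hat J_m$ by substituting $A(H_m)$ and the covariance estimator of Lemma 1(c) for $(\hat S_m,\hat D_m)$ into $J$. It is invariant and uniformly consistent on each $\mathcal D_l$. Let
$$h=\mathbb I\{H_m\in\mathbb G\mathcal D_{k+1},\ \hat J_m\ge2/k\}.$$
The first condition defines a semialgebraic set of samples, so $h$ is measurable. It is also invariant.

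Fix a large $m$. By (P1), $E_Hh>3/4$ if $H\in\mathcal D_k$ and $J(H)\ge3/k$, while $E_Hh<1/4$ if $H\notin\mathbb G\mathcal D_{k+2}$. We also have $E_Hh<1/4$ if $J(H)\le1/k$ and $H\in\mathcal D_{k+2}$. By invariance this extends to $H\in\mathbb G\mathcal D_{k+2}$. Thus $\hat\chi_n=\varphi(3U_nh)$ has the required properties. ■

**Lemma 3** *At step $k$ there are constants $C_k$ and $N_k$, independent of $s\in(0,1]$, with the following properties.*

*(a) If $H$ is not active, then $\psi_H^b=\dot S_H$. If $H$ is active, then*
$$\|\psi^b_H-\dot S_H-t\dot D_H\|_H\le C_ks,\qquad t=\chi\,\Lambda(D^\top AD+b)\in[0,1].$$
*The left-hand side is zero when $D(H)=0$.*

*(b) Let $n\ge N_k$ and $H\in\mathcal D_k$, and define $\hat\theta_n$, $\Sigma_n$ and $\hat\Sigma_n$ by (4.5). Let $v$ be nonrandom with $|v-F(\xi(H))|_A\le1/n$. Put*
$$W=\sqrt n(\hat\theta_n-v),\qquad \delta_n=C_k\Big(\frac s{\log n}+\frac1{(\log n)^2}\Big).$$
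*With probability at least $1-\delta_n$,*
$$\Big|W-n^{-1/2}\sum_{i=1}^n\psi_H^{1/n}(Z_i)\Big|\le\delta_n .$$
*If $\lambda_{\min}(\Sigma_n(H))\ge k^{-2}$, then $|\hat\Sigma_n-\Sigma_n(H)|\le\delta_n$ on the same event, and both $\Delta_H(\hat\Sigma_n^{-1/2}W)$ and $\Delta_H(\Sigma_n(H)^{-1/2}W)$ are at most $\delta_n$.*

**Proof** Constants may depend on $k$, but not on $s$, $b$, $n$ or $H$. Choose a compact convex set $\mathcal K$ on which $A$ is positive definite and whose interior contains the closure of $\xi(\mathcal D_{k+2})$. Put $w=D^\top AD+b$, so that $|D|^2\le Cw$ on $\mathcal K$. With $\omega(t)=\log t\,\log\log t$,
$$|\Lambda'(w)|\le\frac{Cs}{w\,\omega(1/w)},\qquad|\Lambda''(w)|\le\frac{Cs}{w^2\,\omega(1/w)},\qquad 0<w<w_s . \tag{8.4}$$
Both derivatives vanish for $w\ge w_s$.

(a) By the chain rule,
$$\psi^b_H=\dot S+\chi\Lambda\dot D+\Lambda D\dot\chi+\chi\Lambda'(w)\,(2D^\top A\dot D+D^\top\dot AD)\,D .$$
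If $H$ is not active, only the first term remains. The last two terms vanish when $D=0$. On $\mathcal D_{k+2}$ they are bounded by $Cs$, by (8.4) and because $|D|\le C\sqrt{w_s}\le Cs$ wherever they are nonzero. Invariance of $\|\cdot\|_H$ extends the bound to $\mathbb G\mathcal D_{k+2}$.

(b) We first show that, on $\mathcal K$ and for $n\ge\exp\exp\exp 1$,
$$|\partial F_{1/n}|\le C,\qquad|\partial^2F_{1/n}|\le C\Big(1+\frac{s\sqrt n}{\omega(n)}\Big),\qquad|F_{1/n}-F|\le\frac{Cs}{\sqrt n\,\omega(n)} . \tag{8.5}$$
Let $\rho(w)=s/\{\sqrt w\,\omega(1/w)\}$ for $w\le1/\exp\exp\exp1$, and $\rho(w)=0$ beyond that point. This function is nonincreasing.

By (8.4), all first and second derivatives of $F_{1/n}$ are bounded, except for the second derivative in $D$. Since $w\ge1/n$, that derivative is at most
$$C(|\Lambda'||D|+|\Lambda''||D|^3)\le C\rho(w)\le C\rho(1/n).$$
For the last bound in (8.5), write $w_0=D^\top AD$. Then
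$$|F_{1/n}-F|\le C\sqrt{w_0}\int_{w_0}^{w_0+1/n}|\Lambda'|\le C\int_0^{1/n}\rho\le\frac{Cs}{\sqrt n\,\omega(n)} .$$

Now let $\zeta_n=n^{-1/2}\sum\dot\xi_H(Z_i)$. By Hoeffding's inequality, smoothness and Lemma 1(c), the event
$$|\zeta_n|^2\le C\log\log n,\qquad|\sqrt n(\hat\xi_n-\xi)-\zeta_n|\le n^{-1/5},\qquad|\hat\Omega_n-\operatorname{Cov}_H\dot\xi_H|\le n^{-1/5}$$
has probability at least $1-(\log n)^{-2}$ for large $n$. This event does not involve $s$, and on it $\hat\xi_n\in\mathcal K$.

Put $G=\partial F_{1/n}(\xi(H))$ and $\delta'_n=s/\log n+n^{-1/6}$. On the event, Taylor's formula and (8.5) give
$$|W-G\zeta_n|\le C\delta_n',\qquad \big|\partial F_{1/n}(\hat\xi_n)\hat\Omega_n\partial F_{1/n}(\hat\xi_n)^\top-\Sigma_n(H)\big|\le\frac{C\delta'_n}{\sqrt{\log\log n}} .$$
The first inequality is the claimed expansion.

Suppose that $\lambda_{\min}(\Sigma_n(H))\ge k^{-2}$. For large $n$, the second inequality gives $\lambda_{\min}(\hat\Sigma_n)\ge k^{-2}/2$ and the claimed bound for $\hat\Sigma_n$. The inverse square root is Lipschitz on such matrices. Hence both standardized versions of $W$ are within $C\delta'_n$ of $\Sigma_n(H)^{-1/2}G\zeta_n$. This last vector is a normalized sum of bounded i.i.d. centred vectors with covariance $I$. By (P3), both distances are at most $C\delta_n'+Cn^{-1/2}+(\log n)^{-2}$. ■

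**Proof of Theorem 1** (a) For centred $f$ let $\mu_H(f)=\lambda_{\min}(A\operatorname{Cov}_Hf)^{1/2}$. This is 1-Lipschitz with respect to $\|\cdot\|_H$. If $H$ is active at step $k$, convexity of the norm and the definition of $J$ give
$$\|\dot S+t\dot D\|_H\le\|\dot S\|_H,\qquad\mu_H(\dot S+t\dot D)\ge k^{-1/2},\qquad 0\le t\le 1.$$
Recall that $\dot T_{k,H}=\psi^0_H$. Lemma 3(a), (4.4) and induction on $k$ show that at step $k$, for all $H\in\mathcal D$ and $b\ge0$,
$$\|\psi^b_H\|_H\le\|\dot R_{0,H}\|_H+1,\qquad\mu_H(\psi^b_H)\ge\min\Big\{\mu_H(\dot R_{0,H}),\ \frac1{2\sqrt k}\Big\}. \tag{8.6}$$

Choose $l$ with $\mathcal H_\varepsilon\subset\mathcal D_l$. On this set $A$ and $A^{-1}$ are bounded. Thus $T$ is bounded by (4.6), and $\Sigma_n$ is bounded by (8.6).

Let $n_k\le n<n_{k+1}$ with $k$ large. Proposition 2 and (8.6) give $\lambda_{\min}(\Sigma_n(H))\ge c/k\ge k^{-2}$ throughout $\mathcal H_\varepsilon$. By (4.6) we may take $v=T(H)$ in Lemma 3(b). By (4.4), both distances are then at most $2^{1-k}/\log n$. Since $k\to\infty$ with $n$, this proves (a).

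(b) The first claim follows from (8.2). Fix $P\in\mathcal S$, and let $\hat R_n$ be any smooth equivariant estimator. When $\theta_P$ is shifted by $h/\sqrt n$, the limit law of $\sqrt n(\hat R_n-\theta_P)$ has mean $h$ by equivariance. By (P4) it has mean $E_P[\dot R_P\ell_P^\top]h$. Hence $E_P[\dot R_P\ell_P^\top]=I$. Every convex combination $f$ of such influence functions therefore satisfies
$$\operatorname{Cov}_Pf=\mathcal I(P)^{-1}+\operatorname{Cov}_P(f-\psi^*_P). \tag{8.7}$$

Let $e_k=\|\dot T_{k,P}-\psi_P^*\|_P^2$. By (8.2), $D(P)=0$ at every step. Lemma 3(a) shows that $\psi_P^b$ is a convex combination of $\dot T_{k-1,P}$ and $\dot R_{k,P}$. The latter has positive weight only if it has the smaller norm. By (8.7), at step $k$,
$$\|\psi^b_P-\psi^*_P\|_P^2\le e_{k-1}\qquad\text{for all }b\ge0 . \tag{8.8}$$
In particular, $e_k$ decreases to a limit $e$.

Suppose that $e>0$. Proposition 3 gives a one-step functional $R$ with $\|\dot R_P-\psi^*_P\|_P^2\le e/2$. At each of the infinitely many steps with $R_k=R$, (8.7) gives
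$$J(P)\ge\min\{e/2,\ \lambda_{\min}(A\,\mathcal I(P)^{-1})\}.$$
For large such $k$, (4.2) yields $\chi(P)=1$. Then $\dot T_{k,P}=\dot R_P$ and $e_k\le e/2$, a contradiction.

Thus $e=0$. By (8.8), the influence functions $\psi_P^{1/n}$ in (4.5) converge to $\psi_P^*$ in $L^2(P)$, and $\Sigma_n(P)\to\mathcal I(P)^{-1}$. Lemma 3(b) with $v=\theta_P$ now gives adaptivity and the consistency of $\hat\Sigma_n$.

(c) Replace fewer than $n/2-p$ observations. By (2.2) applied to the original sample, all resulting empirical distributions lie in one $\mathcal D_l$. By **Q.1**, (3.2) and (4.4), $|\hat\theta_n-\theta_{V(H_n)}|_{A(H_n)}$ is bounded. Proposition 1 then shows that $\hat\theta_n$ is bounded. ■

**Proof of Theorem 2** Let $\pi_V(t)=(t-\theta_V)\,\kappa(|t-\theta_V|_A^2/M)$. Choose $M$ so large that $\pi_{V(H)}(t)=t-\theta_{V(H)}$ whenever $H\in\mathcal H_\varepsilon$ and $|t-\theta_0|\le B$. With independent standard normal variables $\zeta_i$, define
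$$h(z_1,\dots,z_m;V)=E\,\pi_V\Big(\tilde\theta_m\big((x_i,\ y_i+\tau\sigma\zeta_i)_{i\le m}\big)\Big),\qquad Q(H)=\theta_V+E_Hh .$$
The integrand is set to zero when the perturbed empirical distribution is outside $\mathcal D$.

Write $h$ as an integral against the normal density of the perturbed responses. The derivatives of this density in $\sigma$ and in the $y_i$ have bounded $L^1$ norms. The derivatives of $\pi_V(t)$ in $V$ are bounded uniformly in $t$. Both statements hold for $V$ in compact sets. By Lemma 1(b), the estimator of $Q$ is smooth and satisfies **Q.1**. It is equivariant because $\tilde\theta_m$ is and the $\zeta_i$ are symmetric.

Let $H\in\mathcal H_\varepsilon$. The quantity $|\theta_V+\pi_V-\theta_0|$ is bounded by a constant that does not depend on $m$ or $\tau$. It is at most $B$ when the perturbed empirical distribution lies in $\mathcal D$ and $|\tilde\theta_m-\theta_0|\le B$.

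The law of a perturbed observation is within total variation distance $d_{TV}(F_0*N(0,\tau^2\sigma^2),F_0)$ of a member of $\mathcal H_\varepsilon$. As $\tau\to0$ this tends to zero uniformly in $H$, because $F_0$ has a density and $\sigma$ is bounded. Choosing $m$ large and then $\tau$ small gives $|Q(H)-\theta_0|\le B+\delta/2$ on $\mathcal H_\varepsilon$.

Finally, take $\nu$ in (3.2) and $\eta$ in (4.6) so small that $|T-Q|\le\delta/2$ on $\mathcal H_\varepsilon$. The proof of Theorem 1 applies to this choice of $Q$, $\nu$ and $\eta$. ■

**Proof of Theorem 3** We work along $n=4^j$ with $j$ large. Put
$$W_j^H=\sqrt n\,a^\top(\hat\theta_n-T(H)),\qquad s_j(H)^2=a^\top\Sigma_n(H)a\le\bar s^2 .$$
By **N.2**, the law of $W_j^H$ under $H$ is within Kolmogorov distance $\delta_j=C/(j\log^3j)$ of $N(0,s_j(H)^2)$. Let $[w]_j$ denote $w$ truncated to $[-M_j,M_j]$, where $M_j=C_1\sqrt{\log j}$ and $C_1$ is large. Then
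$$E_H[W_j^H]_j^2\le s_j(H)^2+2M_j^2\delta_j . \tag{8.9}$$

Fix a bounded function $g$ with $E_{H_0}g=0$, and write $\|\cdot\|_2$ for the norm of $L^2(H_0)$. For $H\in\mathcal H_{\varepsilon'}$ with $\varepsilon'\le\varepsilon/2$, let $g_H=g\,dH_0/dH$. This function is uniformly bounded, has $H$-mean zero, and satisfies $E_Hg_H^2\le\|g\|_2^2/(1-\varepsilon')$. For $|t|\le\varepsilon/(2\sup|g|)$, the distribution $H^t=(1+tg_H)H$ belongs to $\mathcal H_\varepsilon$. Define
$$L_v=\prod_{i=1}^n\Big(1+\frac{v\,g_H(Z_i)}{\sqrt n}\Big),\qquad\Psi_j(v)=E_H\big([W_j^H]_j\,L_v\big),$$
$$\beta_j(H)=\Psi_j'(0)=E_H\Big([W_j^H]_j\ n^{-1/2}\sum_{i=1}^ng_H(Z_i)\Big).$$
For complex $v$ we have $E_H|L_v|^2\le e^{C|v|^2}$. Hence $|\Psi_j(v)|\le CM_j$ for $|v|\le2$.

*(a) The slopes $\beta_j(H)$ converge uniformly on $\mathcal H_{\varepsilon/2}$.* Let $\tau(t)=a^\top(T(H^t)-T(H))$ and $v\in[-1,1]$. Under $H^{v/2^j}$, the law of $W_j^H$ is within $\delta_j$ of a normal law with mean $2^j\tau(v/2^j)$ and variance at most $\bar s^2$.

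These means are uniformly bounded. Indeed, by Cauchy–Schwarz, the event $\{|W_j^H|>K\}$ has probability at most $C(\bar s^2/K^2+2\delta_j)^{1/2}$ under $H^{v/2^j}$. This is below $1/4$ for a large fixed $K$ and all large $j$, so the mean lies in $[-K,K]$. It follows that
$$|\Psi_j(v)-2^j\tau(v/2^j)|\le2M_j\delta_j+Ce^{-M_j^2/(4\bar s^2)}\le CM_j\delta_j .$$

The terms involving $\tau$ cancel in the polynomial $E_j(v)=\Psi_{j+1}(v)-2\Psi_j(v/2)$. Thus $|E_j|\le CM_j\delta_j$ on $[-1,1]$, while $|E_j|\le CM_j$ on the disc $|v|\le2$.

By Cauchy's estimates, the Taylor polynomial of $E_j$ of degree $m=\lceil3\log j\rceil$ differs from $E_j$ by at most $CM_j2^{-m}\le CM_j\delta_j$ on $[-1,1]$. Bernstein's inequality states that a polynomial $q$ of degree at most $m$ satisfies $|q'(0)|\le m\max_{[-1,1]}|q|$ (DeVore and Lorentz, 1993, Chapter 4). Therefore
$$|\beta_{j+1}(H)-\beta_j(H)|=|E_j'(0)|\le CmM_j\delta_j\le\frac C{j\log^{3/2}j}.$$
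This bound is summable, so $\beta_j(H)\to\beta(H)$ uniformly. By Cauchy–Schwarz and (8.9),
$$|\beta(H)|\le\frac{\|g\|_2}{\sqrt{1-\varepsilon'}}\ \liminf_js_j(H),\qquad H\in\mathcal H_{\varepsilon'} . \tag{8.10}$$

*(b) The limit is continuous at $H_0$.* Fix $j$, let $H\in\mathcal H_{\varepsilon'}$, and put $u=\sqrt n\,a^\top(T(H)-T(H_0))$. The laws of the sample under $H$ and $H_0$ differ by at most $n\varepsilon'$ in total variation. Evaluating both normal approximations to $W_j^{H_0}$ at zero gives $|u|\le C(\delta_j+n\varepsilon')$ for small $\varepsilon'$. Moreover,
$$\beta_j(H)=n^{-1/2}\sum_{i=1}^n\int[W_j^{H_0}-u]_j\ g(z_i)\,dH_0(z_i)\prod_{i'\ne i}dH(z_{i'}).$$
Replacing $H$ by $H_0$ in the product changes this by at most $CM_jn^{3/2}\varepsilon'$. Then replacing $u$ by zero changes it by at most $|u|\,\|g\|_2$. Let $\varepsilon'\to0$ and then $j\to\infty$. By (a),
$$\lim_{\varepsilon'\downarrow0}\ \sup_{H\in\mathcal H_{\varepsilon'}}|\beta(H)-\beta(H_0)|=0 . \tag{8.11}$$

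*(c) The value at $H_0$.* Let $g^*=a^\top\psi^*_{H_0}$ and $v^*=\|g^*\|_2^2=a^\top\mathcal I(H_0)^{-1}a$. Under $H_0$ and along a subsequence, $(W_j^{H_0},\,n^{-1/2}\sum g^*(Z_i))$ converges in law to a pair $(W,U)$ with centred normal marginals.

Shifting $\theta_0$ by $h\,\mathcal I(H_0)^{-1}a/\sqrt n$ shifts the limit law of $W_j^{H_0}$ by $hv^*$, by equivariance. Thus (P4) gives
$$E\big[We^{hU-h^2v^*/2}\big]=hv^* .$$
Differentiating at $h=0$ yields $E[WU]=v^*$.

The variables $[W_j^{H_0}]_j$ are bounded in $L^2$, and the squares of the normalized sums are uniformly integrable. Their products are therefore uniformly integrable, with expectations tending to $v^*$. Replacing $g^*$ by $g$ and using (8.9), we obtain
$$\beta(H_0)\ge v^*-\bar s\,\|g-g^*\|_2 .$$
Combining this with (8.10) and (8.11),
$$\lim_{\varepsilon'\downarrow0}\ \inf_{H\in\mathcal H_{\varepsilon'}}\ \liminf_js_j(H)\ \ge\ \frac{v^*-\bar s\,\|g-g^*\|_2}{\|g\|_2}.$$
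As $g\to g^*$ in $L^2(H_0)$, the right-hand side tends to $\sqrt{v^*}$. ■

**Proof of Corollary 2** If $P\in\mathcal H_\varepsilon$ and the assumed limit law holds at $P$, then **N.2** implies $a^\top\Sigma_n(P)a\to a^\top\Sigma(P)a$. By Theorem 3, there is a small $\varepsilon'>0$ such that $a^\top\Sigma(P)a\ge a^\top\mathcal I(H_0)^{-1}a/2$ for all such $P\in\mathcal H_{\varepsilon'}$. We may also assume that $\mathcal H_{\varepsilon'}\subset\mathcal D$. It remains to make $a^\top\mathcal I(P)^{-1}a$ small.

First keep $F_0$, and use the design $(1-\varepsilon')G_0+\varepsilon'\delta_{x_K}$, where $x_K=x_0+Ka$ and $x_0$ is fixed. Then $\mathcal I(P)\ge c(I+x_Kx_K^\top)$. Since $a=(x_K-x_0)/K$, we get $a^\top\mathcal I(P)^{-1}a=O(K^{-2})$.

Next keep $G_0$, and use the error law $(1-\varepsilon')F_0+\varepsilon'N(0,K^{-2})$. Its Fisher information is finite by convexity, and it is at least $(Ef')^2/Ef^2$ for $f(u)=Kue^{-K^2u^2}$. Here $Ef^2\le1$ and $Ef'=c\,\varepsilon'K+O(1)$ with $c>0$. Again $a^\top\mathcal I(P)^{-1}a\to0$ as $K\to\infty$. ■
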